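# How Much Can a Link Function Help Predtron? Tight Small-Margin Bounds from Dimension Three On

Claude

*Autonomous unpublished manuscript*

## Abstract

Predtron turns a loss, a representation of predictions and a norm into a perceptron-like algorithm with loss $O(R^2/\gamma^2)$ on data of radius $R$ and margin $\gamma$. We ask how much a better link function and better step sizes can gain. We work mainly in the model used for subset ranking, where the parameter is a vector in $\mathbb R^p$.

For $p\ge3$ and all sufficiently small $\gamma/R$, the best worst-case loss of the loss-driven update is $\Theta(\kappa\Delta R^2/\gamma^2)$, with absolute implied constants. The optimum is over all differentiable strictly convex potentials and all step sizes determined by the prediction and the label. Here $\kappa$ is an explicit function of the loss and representation, and $\Delta$ is the least range of a 1-strongly convex function on the unit ball. The lower bound extends, with possibly smaller problem constants, to the loss-augmented update and to the matrix model with rotation-invariant potentials.

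Three dimensions are needed. In the plane, a non-homogeneous potential tuned to the margin makes $O((R/\gamma)\log(2R/\gamma))$ mistakes. For binary classification, no potential improves on this by more than the logarithm.

## 1 Introduction

The Predtron framework of Jain, Natarajan and Tewari [1] extends the perceptron to prediction problems with general losses. Its variant Predtron.LD lets the step size depend on the loss. Its variant Predtron.Link passes the accumulated updates through a link function, and its guarantee [1, Theorem 15] scales as $R^2/(\alpha\gamma^2)$, where $\alpha$ is a strong convexity constant. Could some other link remove the dependence on strong convexity, or lower the exponent of $1/\gamma$?

Lower bounds that hold for all learners cannot settle this. Every mistake reveals a halfspace containing the target, so a cutting-plane learner makes only $O(p\log(R/\gamma))$ mistakes for small $\gamma/R$. In fixed dimension, this leaves room for an exponential improvement.

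We show that no convex link achieves such an improvement in the vector model when $p\ge3$, even if the link is designed with knowledge of $\gamma$. For the loss-driven update and small margins, Theorem 1 determines the optimal dependence on the loss, the representation and the norm, up to an absolute constant. We apply it to NDCG in Section 3, and give a restricted extension to the matrix model in Section 4. Section 5 shows that the conclusion fails in the plane, and that doing better there requires giving up the squared-norm potentials of [1].

The difficulty in the lower bound is that the adversary must keep one target for a very long time, without the link ever pointing at it. We choose the target together with a sequence of *guard points* at geometrically increasing scales. Once the potential exceeds its values at two guards, convexity keeps the link away from the target. The adversary uses this time to climb above the next two guards.

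**Related Work.** Link-based perceptrons generalize Novikoff's theorem [2] and were studied in [3, 4]. The standard $\Omega(R^2/\gamma^2)$ lower bound, proved for ranking by Chaudhuri and Tewari [5], uses a dimension that grows like $R^2/\gamma^2$. Lower bounds are also known for additive algorithms [6], and in the plane for the Euclidean perceptron (see, e.g., [7]). These do not cover arbitrary convex links.

The closest results are those of Srebro, Sridharan and Tewari [8] and of Blanchard [9]. The first relates *regret* to uniform convexity, following Pisier [10]. Regret lower bounds use non-separable data, so they do not apply here. The second shows that feasibility algorithms with nearly linear memory need nearly $1/\gamma^2$ queries when $p$ is large and $\gamma\ge e^{-p^{o(1)}}$. In fixed dimension, small memory permits polylogarithmically many queries [11], so our bound has a different cause.

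We borrow three ideas. Lemma 5 adapts Pisier's construction of convex functions from martingales. Gaining ground by tangential steps is familiar from balancing and curvature games [12, 13]. Building a convex function from nested convex sets is classical [14].

## 2 Framework and Main Result

### 2.1 Loss, Representation and Margin

We use the definitions of [1]. There are predictions $\sigma\in[k]$, labels $y\in[\ell]$, a loss $\mathbf L(\sigma,y)\ge0$, and distinct unit vectors $\mathrm{rep}(\sigma)\in\mathbb R^d$. The prediction $\mathrm{pred}(t)$ maximizes $\langle\mathrm{rep}(\sigma),t\rangle$. All ties are broken by fixed rules.

Let $\Sigma_y=\{\sigma:\mathbf L(\sigma,y)=0\}$. A score $t$ has *margin* $\gamma>0$ on $y$ if $\langle\mathrm{rep}(\sigma),t\rangle$ is constant on $\Sigma_y$ and smaller by at least $\gamma$ outside it. Throughout, we assume that each $\Sigma_y$ is nonempty, that each label admits a score with positive margin, and that no prediction is correct for all labels. For each $y$, fix $\sigma_y\in\Sigma_y$.

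Let $\|\cdot\|$ be a norm on $\mathbb R^p$ with dual $\|\cdot\|_*$. In the *vector model*, an instance is a matrix $X\in\mathbb R^{d\times p}$ and the score is $Xw$. A data sequence is *$(R,\gamma)$-separable* if two conditions hold:

- $\|X_\tau^\top u\|_*\le R\|u\|_2$ for all $u$ and $\tau$;
- for some $w$ with $\|w\|\le1$, every $X_\tau w$ has margin $\gamma$ on $y_\tau$.

This covers binary classification and the subset ranking setting of [1].

### 2.2 The Family of Algorithms

A *potential* is a differentiable, strictly convex function $\Phi:\mathbb R^p\to\mathbb R$. A *step table* assigns a number $\eta(\sigma,y)>0$ to each pair. Both may depend on the problem, on $R$ and on $\gamma$.

**Algorithm 1** Predtron with potential $\Phi$ and step table $\eta$

Start from $\Theta=0$. In round $\tau$:

1. Receive $X_\tau$, compute $t=X_\tau\nabla\Phi(\Theta)$, and predict $\sigma_\tau=\mathrm{pred}(t)$.
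2. Receive the label $y$. If $\mathbf L(\sigma_\tau,y)=0$, end the round.
3. Under the *plain rule*, set $\tilde\sigma=\sigma_\tau$. Under the *augmented rule*, let $\tilde\sigma$ maximize $\mathbf L(\sigma,y)+\langle\mathrm{rep}(\sigma),t\rangle$.
4. Add $\eta(\sigma_\tau,y)\,X_\tau^\top(\mathrm{rep}(\sigma_y)-\mathrm{rep}(\tilde\sigma))$ to $\Theta$.

The plain rule with the Euclidean potential and $\eta\propto\mathbf L$ is Predtron.LD. The augmented rule with $\Phi=\psi^*$ and constant $\eta$ is Predtron.Link.

### 2.3 The Optimal Loss Bound

For $\sigma\notin\Sigma_y$, put $u_{\sigma y}=\mathrm{rep}(\sigma_y)-\mathrm{rep}(\sigma)$ and
$$\mu_{\sigma y}=\min\{\langle u_{\sigma y},t\rangle:\ t\text{ has margin }1\text{ on }y\}.$$
This is a linear program with value at least 1. Define
$$\kappa=\max_{y,\ \sigma\notin\Sigma_y}\ \frac{\mathbf L(\sigma,y)\,\|u_{\sigma y}\|_2^2}{\mu_{\sigma y}^2}.$$
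Let $\kappa'>0$ be the same maximum restricted to pairs in which $\sigma$ maximizes $\mathbf L(\cdot,y)$. For $\{0,1\}$-valued losses, $\kappa'=\kappa$.

Let $\Delta$ be the infimum of $\sup\psi-\inf\psi$ over functions $\psi$ on the unit ball that are 1-strongly convex with respect to $\|\cdot\|$. If $\frac12\|\cdot\|^2$ is $\alpha$-strongly convex, then $\Delta\le1/(2\alpha)$.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold in the vector model.*

*(a) For all $R,\gamma>0$, some potential and step table give the plain rule loss at most $3\kappa\Delta R^2/\gamma^2$ on every $(R,\gamma)$-separable sequence.*

*(b) Let $p\ge3$, and let $\gamma/R$ be below a threshold that depends only on the prediction problem and the norm. For every potential and step table, the plain rule has loss at least*
$$c\,\kappa\,\Delta\,R^2/\gamma^2$$
*on some $(R,\gamma)$-separable sequence. The same holds for the augmented rule with $\kappa'$ in place of $\kappa$.*

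Part (a) is the usual mirror descent argument with tuned steps. Part (b) is the main contribution. Its threshold does not depend on $\Phi$, and its hard sequence presents no tied scores after the first round. All proofs are in the appendices.

## 3 Subset Ranking

Consider $m\ge2$ documents with grades in $\{0,\dots,Y_{\max}\}$, where $Y_{\max}\ge1$. The loss is $1-\mathrm{NDCG}$. We use the linear representation $\mathrm{rep}(\sigma)=-(\sigma(1),\dots,\sigma(m))/Z$, where $\sigma(i)$ is the position of document $i$ and $Z^2=\sum_ii^2$.

**Corollary 2.** *For $p\ge3$ and sufficiently small $\gamma/R$, the best worst-case loss of the plain rule is $\Theta(R^2/\gamma^2)$ for the $\ell_2$ margin and $\Theta(R^2\log p/\gamma^2)$ for the $\ell_1$ margin, with absolute implied constants. The lower bounds also hold for the augmented rule, with constants depending on $m$ and $Y_{\max}$. For $\ell_1$, it suffices that $\gamma/R\le c'/\log^3p$, with $c'$ depending on $m$ and $Y_{\max}$.*

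Hence no convex link improves the dependence on $\gamma$ or $p$ in [1, Corollaries 5 and 6].

## 4 Multilabel Ranking

In the *matrix model*, instances are vectors $X\in\mathbb R^p$ with $\|X\|_*\le R$, and scores are $WX$ with $W\in\mathbb R^{d\times p}$. The update is $\eta\,(\mathrm{rep}(\sigma_y)-\mathrm{rep}(\tilde\sigma))X^\top$. We measure the target in any matrix norm satisfying $\|vw^\top\|\le\|v\|_2\|w\|$. Call a potential *rotation-invariant* if $\Phi(Q\Theta)=\Phi(\Theta)$ for all orthogonal $Q\in\mathbb R^{d\times d}$.

**Theorem 3.** *Let $p\ge3$, and let $\gamma/R$ be below a threshold depending only on the problem and the norm. For every rotation-invariant potential and every step table, either rule has worst-case loss at least $c''\Delta R^2/\gamma^2$ in the matrix model. The constant $c''>0$ depends only on the prediction problem.*

This class contains the Frobenius and group-norm potentials of [1]. For the $(2,1)$ margin the vector norm is $\ell_1$. So the factor $\log p/\gamma^2$ in [1, Corollary 8] is necessary within the class.

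## 5 The Plane

Our adversary moves in directions orthogonal to both the target and the current weight. In the plane there is typically no such direction, and a suitable link can exploit this.

**Theorem 4.** *Consider the vector model with $p=2$ and the Euclidean norm.*

*(a) For each $\gamma\le R$, some potential and constant step size make the plain rule err $O((R/\gamma)\log(2R/\gamma))$ times on every $(R,\gamma)$-separable sequence, for every loss and representation.*

*(b) In binary classification with small $\gamma/R$, every potential and step table can be forced to err $\Omega(R/\gamma)$ times. If the potential is a squared norm, this becomes $\Omega(R^2/\gamma^2)$.*

The potential in (a) is built from convex sets that rotate as they grow, each with two almost flat spots. The iterates cannot pass the level at which a flat spot faces the target.

## 6 Conclusion

In the vector model, for $p\ge3$ and small margins, the strong convexity constant of the norm determines what any convex link can achieve. We have not matched the problem constant for the augmented rule, or removed the logarithm in the plane. We have also not treated time-varying steps or non-invariant potentials in the matrix model. The constant $c$ that our proof gives is extremely small.

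## References

[1] P. Jain, N. Natarajan, A. Tewari. Predtron: A family of online algorithms for general prediction problems. NIPS, 2015.

[2] A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.

[3] A. Grove, N. Littlestone, D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning*, 2001.

[4] C. Gentile. The robustness of the p-norm algorithms. *Machine Learning*, 2003.

[5] S. Chaudhuri, A. Tewari. Perceptron-like algorithms for online learning to rank. arXiv:1508.00842.

[6] J. Kivinen, M. Warmuth, P. Auer. The Perceptron algorithm versus Winnow. *Artificial Intelligence*, 1997.

[7] N. Ho-Nguyen, F. Kılınç-Karzan, E. Nguyen, L. Shen. Efficient online large-margin classification via dual certificates. arXiv:2509.19670.

[8] N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. NIPS, 2011.

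[9] M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720.

[10] G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 1975.

[11] M. Blanchard, J. Zhang, P. Jaillet. Memory-constrained algorithms for convex optimization. NeurIPS, 2023.

[12] J. Spencer. Balancing games. *J. Combin. Theory B*, 1977.

[13] R. Kohn, S. Serfaty. A deterministic-control-based approach to motion by curvature. *Comm. Pure Appl. Math.*, 2006.

[14] Y. Kannai. Concavifiability and constructions of concave utility functions. *J. Math. Economics*, 1977.

## A Proof of Theorem 1

We first prove three lemmas and combine them into a statement about convex functions, Proposition 8. In these, $p\ge3$.

Call a pair $(s,n)$ *admissible* if every subspace $E\subset\mathbb R^p$ of codimension two carries a finite martingale with these properties: it starts at 0, it stays in the unit ball, and with probability at least $1/2$ it has at least $n$ increments of norm at least $s$. We call such increments *long*. The first lemma obtains admissible pairs from $\Delta$.

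**Lemma 5.** *The pair $(s,n)$ is admissible in each of these cases:*

*(i) $s\le1$ and $n\le1/(8s^2)$;*

*(ii) $s\le s_0$ and $n\le\Delta/(144s^2)$, where $s_0\in(0,1]$ depends only on the norm;*

*(iii) the norm is $\ell_1$, $s\le1$ and $n\le q/(32s^2)$, where $q=\lfloor\log_2(p/3)\rfloor$.*

*Proof.* (i) Let $\nu=\lfloor1/s\rfloor\ge1/(2s)$, and let $e\in E$ be a unit vector. Run $n$ steps of the random walk with increments $\pm e/\nu$, stopped at $\pm e$. By Kolmogorov's inequality, it is stopped with probability at most $n/\nu^2\le1/2$.

(ii) Suppose not. Then there are $s_j\to0$, integers $n_j\le\Delta/(144s_j^2)$, and subspaces $E_j$ that carry no suitable martingale.

For $x\in E_j$ with $\|x\|\le1/2$, consider finite martingales that start at $x$ and stay in the ball of radius $1/2$ in $E_j$. Let $T_j(x)$ be the supremum of their expected number of long increments. After any history, such a martingale minus its current value stays in the unit ball. So it makes $n_j$ further long increments with conditional probability below $1/2$. Hence $0\le T_j\le2n_j$.

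Suppose that $x\pm u$ lie in this half-size ball, and put $\nu=\lfloor\|u\|/s_j\rfloor$. The walk from $x$ with increments $\pm u/\nu$ reaches $x\pm u$ in $\nu^2$ expected steps. If $\nu=0$, jump there directly. Truncating the walk and passing to the limit gives
$$s_j^2T_j(x)\ge(\|u\|-s_j)_+^2+\tfrac12s_j^2\big(T_j(x+u)+T_j(x-u)\big).$$

An Auerbach basis of $\mathbb R^p/E_j$ gives unit vectors $e_1,e_2$ and biorthogonal unit functionals $f_1,f_2$ that vanish on $E_j$. The projection $Px=x-f_1(x)e_1-f_2(x)e_2$ onto $E_j$ has norm at most 3. On the unit ball, define
$$F_j(x)=-s_j^2T_j(Px/6)+\big(f_1(x)^2+f_2(x)^2\big)/18\ \in\ [-\Delta/72,\,1/9].$$
Then
$$\frac{F_j(x+u)+F_j(x-u)}2-F_j(x)\ge\Big(\frac{\|Pu\|}6-s_j\Big)_+^2+\frac{\|u-Pu\|^2}{36}\ge\frac12\Big(\frac{\|u\|}6-s_j\Big)_+^2.$$
So $36\limsup_jF_j$ has midpoint gap at least $\|u\|^2/2$. Since it is bounded, it is 1-strongly convex. Its range is at most $\Delta/2+4$, which forces $\Delta\le8$. But then (i) makes $(s_j,n_j)$ admissible, a contradiction.

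(iii) Each block of three coordinates supports a unit vector of $E$, so $E$ contains an isometric copy of $\ell_1^{2^q}$. In this copy, jump from 0 to plus or minus the uniform vector. Then, $q$ times, move all the mass to a random half of the support.

Each halving is an increment of norm 1. Replace it by a walk with $\nu=\lfloor1/s\rfloor$, as above. A walk takes fewer than $\nu^2/4$ steps with probability at most $1/4$. By Markov's inequality, the walks have total length at least $q\nu^2/8\ge n$ with probability at least $1/2$. Stop after $n$ of their steps. ∎

Now fix a differentiable convex function $\varphi$, a target $w\ne0$ and a number $\zeta>0$. At a point $\theta$, we use the following terms.

- A *drift* is a vector $b$ with $\langle b,\nabla\varphi(\theta)\rangle=0$ and $\langle b,w\rangle=\zeta$.
- A *free move* is a vector $\xi$ with $\|\xi\|_*\le1/2$ that is orthogonal to $\nabla\varphi(\theta)$ and to $w$.
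- A *step* replaces $\theta$ by $\theta+\xi+b$.

A step raises the *height* $\langle\theta,w\rangle$ by exactly $\zeta$. By convexity, it never decreases $\varphi$. The next lemma shows that two guard points guarantee a short drift.

**Lemma 6.** *Suppose that $\|a^\pm\|_*\le A$ and $\pm\langle a^\pm,w\rangle\ge2r>0$. If $\varphi(\theta)\ge\max\varphi(a^\pm)$ and $0\le\langle\theta,w\rangle\le r$, then $\theta$ has a drift of norm at most $\zeta(\|\theta\|_*+A)/r$.*

*Proof.* By convexity, $\langle a^+-\theta,\nabla\varphi(\theta)\rangle\le0\le\langle\theta-a^-,\nabla\varphi(\theta)\rangle$. So some convex combination of $a^+-\theta$ and $\theta-a^-$ is orthogonal to the gradient. It has height at least $r$ and norm at most $\|\theta\|_*+A$. Rescale it. ∎

The last lemma shows that, while short drifts exist, we can steer into the set
$$S(x,\delta,\rho)=\{a:\ \|a\|_*\le4\rho,\ \ \langle a,x\rangle+\delta\|a\|_*\ge\delta\rho/1600\}.$$
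This set is compact. It contains every $a$ of norm $4\rho$ with $\langle a,x\rangle\ge0$, so it is nonempty.

**Lemma 7.** *Let $(s,n)$ be admissible, with $s\le1$ and $\rho=sn\ge1/3$. Let $\|x-\epsilon w\|\le2\delta$ for a sign $\epsilon$. Suppose that*
$$|\langle\theta_0,w\rangle|+3\delta\|\theta_0\|_*\le\frac{\delta\rho}{1600},\qquad \zeta+3\delta\beta\le\frac{s\delta}{400}.\tag{1}$$
*Suppose also that a drift of norm at most $\beta$ exists at every point of norm less than $\rho$ that is reachable from $\theta_0$ in fewer than $n$ steps. Then at most $n$ steps with such drifts lead from $\theta_0$ into $S(x,\delta,\rho)$.*

*Proof.* Write $|v|=\mathrm{dist}(v,\mathbb Rw)$. Take $e$ with $\|e\|=|e|=1$. One of the points $x\pm\delta e/4$, call it $v_0$, has $h:=|v_0|\ge\delta/4$. Choose unit functionals $f,f'$ with $f(w)=0$, $f(v_0)=h$ and $f'(w)=\|w\|$.

Let $M$ be the martingale that admissibility provides in $\ker f\cap\ker f'$, and put $v=v_0+\delta M/4$. At all times,
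$$\|v-x\|\le\delta/2,\qquad\|v-\epsilon w\|\le3\delta,\qquad f(v)=h,\qquad|v|\le2h.$$

Put $g=s\delta/100\le h/2$. Call $v$ *close* if its distance from $F=\mathrm{span}(w,\nabla\varphi(\theta))$ is less than $g$. We claim that, for fixed $\theta$, a long increment of $M$ cannot join two close values $v,v'$.

Suppose it does, and take $o,o'\in F$ within $g$ of $v,v'$. Then $f(o)\ge h/2$, the values $f(o)$ and $f(o')$ differ by at most $2g$, and $|o|\le5h/2$. The space $F/\mathbb Rw$ has dimension at most one, so $o'=(f(o')/f(o))\,o$ modulo $w$. Thus $|o'-o|\le10g$ and $|v'-v|\le12g$.

On the other hand, every $u\in\ker f'$ satisfies $\|u-tw\|\ge\|tw\|$ for all $t$, and hence $|u|\ge\|u\|/2$. A long increment therefore gives $|v'-v|\ge s\delta/8>12g$. This proves the claim.

Now run the following process from $(\theta_0,v_0)$.

- If $v$ is close, advance $M$ by one increment.
- Otherwise, Hahn–Banach gives a free move $\xi$ with $\langle\xi,v\rangle\ge g/2$. Take a step using $\xi$ and a drift of norm at most $\beta$.

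Stop after $n$ steps, or when $\|\theta\|_*\ge\rho$, or when $M$ must be advanced but has ended. By (1), $\beta\le1/2$, so the final point has norm at most $\rho+1\le4\rho$.

By the claim, each long increment is immediately followed by a step. Stopping for the third reason therefore implies that $M$ has fewer than $n$ long increments. This has probability at most $1/2$.

Advancing $M$ preserves the expectation of $\langle\theta,v\rangle$. Each step increases this quantity by at least $g/2-\zeta-3\delta\beta\ge g/4$. Let $T$ be the number of steps, and note that $gn/4=\delta\rho/400$. At the end of the process,
$$\begin{aligned}
\mathbb E\big[\langle\theta,x\rangle+\delta\|\theta\|_*\big]
&\ge\mathbb E\big[\langle\theta,v\rangle+\tfrac\delta2\|\theta\|_*\big]\\
&\ge\langle\theta_0,v_0\rangle+\mathbb E\big[\tfrac g4T+\tfrac\delta2\|\theta\|_*\big]
\ \ge\ -\frac{\delta\rho}{1600}+\frac{\delta\rho}{800}.
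\end{aligned}$$
So some outcome lies in $S(x,\delta,\rho)$. ∎

We now apply these lemmas at a sequence of scales. Put $K=10^5$.

**Proposition 8.** *Let $D\ge1$ be a power of ten and let $s_*\in(0,1]$. Suppose that $(s,n)$ is admissible whenever $s\le s_*$ and $n\le D/(9s^2)$, and let $\zeta\le s_*K^{-18}D^{-3}$. Let $\varphi$ be differentiable and convex, and let $x_0$ satisfy $\|x_0\|\le1/2$ and $\mathrm{dist}(x_0,\mathbb R\nabla\varphi(0))\ge1/8$.*

*Then for some $w$ with $\|w-x_0\|\le1/16$, one can take at least $D/(15K^{18}\zeta^2)$ consecutive steps from 0, using drifts of norm at most $2(D^2\zeta)^{1/3}\le1/2$.*

*Proof.* **Scales.** Let $J$ be the largest integer with $\zeta K^{3J}\le DK^{-12}$. Let $j_0\ge1$ be the least positive integer with $K^{3j_0}\ge D/s_*$. Then $K^{3J}>K^3D^4/s_*\ge K^{3j_0}D^3$, so $K^{J-j_0}>D$.

For $0\le j\le J$, set $D_j=1$ if $j<j_0$ and $D_j=D$ otherwise. Define
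$$s_j=\frac{D_j}{3K^{3j}},\quad n_j=\frac{K^{6j}}{D_j},\quad\rho_j=s_jn_j=\frac{K^{3j}}3,\quad\delta_j=K^{2(j-J)-1},\quad r_j=\frac{\delta_j\rho_j}{K^2}.$$
Each $n_j$ is an integer, $n_0=1$, and $r_j=K^5r_{j-1}$. Each pair $(s_j,n_j)$ is admissible, by Lemma 5(i) or by hypothesis. Since $D_jK^{J-j}\ge D$,
$$s_j\delta_j\ge\tfrac13DK^{-3J-1}\ge K^{10}\zeta.\tag{2}$$
Consequently $\zeta n_j\le r_j/K^8$, and
$$\zeta(n_0+\dots+n_j)\le r_j/K^5.\tag{3}$$

**Guards and target.** Put $\delta_j^+=\delta_j$ and $\delta_j^-=\delta_j/K$. Starting from $x=x_0$, process the pairs $(j,\epsilon)$ in the order $(J,+),(J,-),(J-1,+),\dots,(0,-)$. For each pair:

1. Set $x_j^\epsilon=\epsilon x$.
2. Let $a_j^\epsilon$ minimize $\varphi$ on $S_j^\epsilon=S(x_j^\epsilon,\delta_j^\epsilon,\rho_j)$.
3. Choose a unit vector $e$ with $\langle a_j^\epsilon,e\rangle=\|a_j^\epsilon\|_*$, and add $\epsilon\delta_j^\epsilon e$ to $x$.

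Let $w$ be the final value of $x$. The shifts start at size $1/K$ and shrink by a factor $K$ each time. So $\|w-x_0\|\le2/K$ and $\|x_j^\epsilon-\epsilon w\|\le2\delta_j^\epsilon$.

Just after its own shift, a guard satisfies $\epsilon\langle a_j^\epsilon,x\rangle\ge\delta_j^\epsilon\rho_j/1600$. Later shifts change this by at most $8\delta_j^\epsilon\rho_j/K$. Therefore
$$\epsilon\langle a_j^\epsilon,w\rangle\ge\delta_j^\epsilon\rho_j/3200\ge2r_j.\tag{4}$$

**Climbing.** We run phases $j=0,\dots,J$. Phase $j$ takes at most $n_j$ steps and ends at a point satisfying
$$\|\theta\|_*\le4\rho_j,\qquad\varphi(\theta)\ge\max\varphi(a_j^\pm).\tag{5}$$
Choose the sign $\epsilon$ with the larger value of $\varphi(a_j^\epsilon)$. Every point of $S_j^\epsilon$ then satisfies (5). So it suffices to check the hypotheses of Lemma 7 with $\delta=\delta_j^\epsilon$ and $\beta=\beta_j:=2K^7\zeta/\delta_j$.

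In phase 0, a drift is needed only at the origin. Since $\mathrm{dist}(w,\mathbb R\nabla\varphi(0))\ge1/16$, there is one of norm at most $16\zeta\le\beta_0$.

In phase $j\ge1$, heights are at most $r_{j-1}$ by (3). Steps never decrease $\varphi$, so its value remains at least $\max\varphi(a_{j-1}^\pm)$. By (4) and Lemma 6, every relevant point has a drift of norm at most $2\zeta\rho_j/r_{j-1}=\beta_j$.

The first inequality of (1) is trivial for $j=0$. For $j\ge1$, its left side is at most
$$r_{j-1}+12\delta\rho_{j-1}\le\delta\rho_j(K^{-6}+12K^{-3})\le\delta\rho_j/1600.$$
The second follows from (2), since $\zeta+3\delta\beta_j\le7K^7\zeta\le7s_j\delta/K^2$.

**Final stretch.** Take $\lfloor r_J/(5\zeta)\rfloor$ more steps with $\xi=0$. Heights stay below $r_J$ by (3). While $\|\theta\|_*\le6\rho_J$, Lemma 6 provides drifts of norm at most $10\zeta\rho_J/r_J=10K^3\zeta$. Their total length is at most $2\rho_J$, so this norm bound persists.

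Phase 0 contains a step, because $0\notin S_0^\epsilon$. The total number of steps is thus at least
$$\frac{r_J}{5\zeta}=\frac{K^{3J}}{15K^3\zeta}\ge\frac D{15K^{18}\zeta^2}.$$
Every drift used has norm at most $\beta_0=2K^{8+2J}\zeta\le2(D^2\zeta)^{1/3}$. ∎

It remains to turn steps into labeled examples.

*Proof of Theorem 1.* (a) Take a 1-strongly convex $\psi$ on the unit ball with range at most $1.2\Delta$. Its conjugate is 1-smooth with respect to $\|\cdot\|_*$. Add a small positive quadratic form to obtain a potential $\Phi\ge\psi^*$ that is $1.2$-smooth and has $\Phi(0)=-\inf\psi$.

Use $\eta(\sigma,y)=\gamma\mu_{\sigma y}/(R^2\|u_{\sigma y}\|_2^2)$. On a mistake round, put $a_\tau=\gamma\mu_{\sigma y}/(R\|u_{\sigma y}\|_2)$. The update has dual norm at most $a_\tau$. Its inner product with the target $w$ is at least $a_\tau^2$, and its inner product with $\nabla\Phi(\Theta)$ is nonpositive. Hence
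$$\sum a_\tau^2-\psi(w)\le\Phi(\Theta)\le-\inf\psi+0.6\sum a_\tau^2.$$
This gives $\sum a_\tau^2\le3\Delta$. The loss in round $\tau$ is at most $\kappa R^2a_\tau^2/\gamma^2$, and (a) follows.

(b) Let $(\sigma,y)$ attain $\kappa$, or $\kappa'$ for the augmented rule. Abbreviate its quantities as $u$, $\mu$ and $\eta$. Let $t^\circ$ have margin 1 on $y$ with $\langle u,t^\circ\rangle=\mu$, and put $\zeta=\gamma\mu/(R\|u\|_2)$.

Let $D$ be the largest power of ten not exceeding $\max(1,\Delta/16)$, so that $D\ge\Delta/160$. By Lemma 5, Proposition 8 applies once $\gamma/R$ is small.

*Making the weight nonzero.* Fix $e$ with $\|e\|_*=1$. If $\nabla\Phi(0)\ne0$, put $\Theta^\circ=0$. Otherwise, take a label $y_0$ on which $\mathrm{pred}(0)$ errs and a unit score $v_0$ with positive margin on $y_0$. Present the example $(Rv_0e^\top,y_0)$. The new state $\Theta^\circ$ is nonzero, so $\nabla\Phi(\Theta^\circ)\ne0$ by strict convexity.

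Choose unit vectors $x_1,x_2$ with $\langle e,x_1\rangle=1$ and $\mathrm{dist}(x_2,\mathbb R\nabla\Phi(\Theta^\circ))=1$. One of the points $x_1/4\pm x_2/8$ is at distance at least $1/8$ from that line. Call it $x_0$, and apply Proposition 8 to
$$\varphi(\theta)=\Phi(\Theta^\circ+\eta R\|u\|_2\,\theta).$$
We obtain a target $w$ and steps $\xi_\tau+b_\tau$ for $\tau\le N$. We have $\|w\|\le1$ and $\langle e,w\rangle\ge1/16$. So the preliminary example, if used, has margin $\gamma$ when $\gamma/R$ is small.

*Realizing the steps.* Let $w_\tau$ be the gradient of $\Phi$ at the state corresponding to the start of step $\tau$. Define
$$X_\tau^0=R\,\frac u{\|u\|_2}\,\xi_\tau^\top+\frac\gamma\zeta\,t^\circ b_\tau^\top.$$
Then
$$X_\tau^0w=\gamma t^\circ,\qquad X_\tau^0w_\tau=0,\qquad(X_\tau^0)^\top u=R\|u\|_2(\xi_\tau+b_\tau).$$
The radius of $X_\tau^0$ is at most $R/2+R\|u\|_2\|t^\circ\|_2\|b_\tau\|_*/\mu$. By the bound on drifts, this is at most $3R/4$ when $\gamma/R$ is below a threshold independent of $\Phi$ and $\eta$.

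*Forcing the prediction.* The potential starts above its infimum and never decreases, so $w_\tau\ne0$. The existence of a drift then shows that $w_\tau$ and $w$ are linearly independent. Choose $e_\tau$ with $\langle e_\tau,w\rangle=0$ and $\langle e_\tau,w_\tau\rangle=1$. For small $\varepsilon>0$, when the algorithm's actual weight is $w'_\tau$, present the label $y$ with the instance
$$X_\tau=X_\tau^0+\frac{\big(\varepsilon\,\mathrm{rep}(\sigma)-X_\tau^0w'_\tau\big)e_\tau^\top}{\langle e_\tau,w'_\tau\rangle}.$$
This satisfies $X_\tau w=\gamma t^\circ$ and $X_\tau w'_\tau=\varepsilon\,\mathrm{rep}(\sigma)$. Since the representations are distinct unit vectors, the unique prediction is $\sigma$. Also $\tilde\sigma=\sigma$ under either rule, because in the augmented case $\sigma$ maximizes the loss as well.

The map $\nabla\Phi$ is continuous. By induction on $\tau\le N$, we get $w'_\tau\to w_\tau$ and $X_\tau\to X_\tau^0$ as $\varepsilon\to0$. For small $\varepsilon$, the sequence is therefore well defined and $(R,\gamma)$-separable. Its loss is at least
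$$N\,\mathbf L(\sigma,y)\ge\frac{\Delta}{2400K^{18}}\cdot\frac{\mathbf L(\sigma,y)\|u\|_2^2}{\mu^2}\cdot\frac{R^2}{\gamma^2}.\qquad∎$$

## B Proofs for Results in Sections 3 and 4

*Proof of Corollary 2.* Since $\mathbf L\le1$, we have $\kappa\le4$. For a lower bound, take a label $y$ with one relevant document, and number the documents so that $\sigma_y$ is the identity. Let $\sigma(1)=2$, $\sigma(m)=1$, and $\sigma(i)=m+2-i$ otherwise.

Then $\mathbf L(\sigma,y)=1-1/\log_23>1/3$. The score $(Z,0,\dots,0)$ shows that $\mu_{\sigma y}=1$. Moreover,
$$Z^2\|u_{\sigma y}\|_2^2\ge1+m(m-1)(m-2)/3\ge m^3/9\ge Z^2/9.$$
Thus $\kappa\ge1/27$.

For $\ell_2$, we have $\Delta=1/2$. For $\ell_1$, a squared $\ell_r$ norm with $r-1$ of order $1/\log p$ gives $\Delta=O(\log p)$, as in [1]. For the $\ell_1$ lower bound, repeat the proof of Theorem 1(b) using Lemma 5(iii). Take $s_*=1$, and let $D=\Theta(\log p)$ be the largest power of ten not exceeding $\max(1,q/4)$. Every smallness condition in that proof then follows from $\gamma/R\le c'/D^3$. ∎

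*Proof of Theorem 3.* Choose a label $y$ on which $\mathrm{pred}(0)$ errs, and a unit score $v$ with margin $\mu>0$ on $y$. Whenever the score is 0 and the label is $y$, either rule adds $\eta uX^\top$ to $\Theta$, for a fixed $\eta>0$ and a fixed $u\ne0$.

Apply Proposition 8 to $\varphi(\theta)=\Phi(\eta Ru\theta^\top)$, with $\zeta=\gamma/(R\mu)$, with $D$ as in Theorem 1(b), and with any permitted $x_0$. Present $X_\tau=R(\xi_\tau+b_\tau)$ with label $y$. The target $vw^\top$ has margin $\gamma$ on these examples.

The orthogonal map $Q=2uu^\top/\|u\|_2^2-I$ fixes every matrix $u\theta^\top$. By invariance, it also fixes the gradient of $\Phi$ there. So this gradient has the form $u\omega^\top$, with $\omega$ proportional to $\nabla\varphi(\theta)$. By induction, every score is 0 and every round costs $\mathbf L(\mathrm{pred}(0),y)$. There are $\Omega(\Delta\mu^2R^2/\gamma^2)$ rounds. ∎

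## C Proofs for Results in Section 5

Write $|\cdot|$ for the Euclidean norm and put $\zeta=\gamma/(2R)$. A *run* for a unit vector $w$ starts at $\theta=0$ and repeatedly adds a vector $z$ satisfying
$$|z|\le1,\qquad\langle z,w\rangle\ge\zeta,\qquad\langle z,\nabla\Phi(\theta)\rangle\le0.$$
With $\eta=1/(2R)$, the updates of the plain rule form a run. Conversely, in binary classification, take the label $y\in\{\pm1\}$ on which $\mathrm{pred}(0)$ errs. The instances $Ryz^\top$ realize any run, once the step size is absorbed into $\Phi$.

*Proof of Theorem 4(a).* **The potential.** Set
$$B=10^6,\qquad q(\phi)=|\sin\phi|+\zeta^2,\qquad\rho=2B\ln(1+\zeta^{-2})\ge3B,\qquad\omega=1/(10\rho).$$
Let $C$ be the origin-symmetric convex body whose radius of curvature at normal angle $\phi$ is $B/q(\phi)$. It exists because $q$ is positive and $\pi$-periodic. Its perimeter is at most $2\pi B\ln(1+\zeta^{-2})$, so it lies in the disc of radius $\rho$.

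Let $C'_\lambda$ be $C$ rotated by the angle $\omega\lambda$, and let $C_\lambda$ be the closed $\lambda$-neighborhood of $C'_\lambda$. Write $h_\lambda$ for the support function of $C_\lambda$. Since $\omega\rho=0.1$, both $h_\lambda(v)$, for unit $v$, and $\lambda-\mathrm{dist}(\theta,C'_\lambda)$ increase in $\lambda$ at a rate between $0.9$ and $1.1$.

Define the *level* $\lambda(\theta)=\min\{\lambda\ge0:\theta\in C_\lambda\}$. When it is positive, let $\nu(\theta)$ be the outer unit normal of $C_{\lambda(\theta)}$ at $\theta$. Put
$$\Phi(\theta)=\tfrac12|\theta|^2+\int_0^\infty e^{A\lambda}\,\mathrm{dist}(\theta,C_\lambda)^2\,d\lambda.$$
This is a potential. Its gradient is $\theta$ plus an integral, over $\lambda<\lambda(\theta)$, of the unit vectors pointing to $\theta$ from its projections on $C'_\lambda$. The weights are $2e^{A\lambda}\mathrm{dist}(\theta,C_\lambda)$, and the distance lies between $0.9$ and $1.1$ times $\lambda(\theta)-\lambda$.

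As $A\to\infty$, the total weight diverges and concentrates at $\lambda(\theta)$, uniformly on the compact set $\{1\le\lambda(\theta)\le50\rho\}$. Fix $A$ so large that $\nabla\Phi/|\nabla\Phi|$ is within $\zeta/20$ of $\nu$ on this set.

**The invariant.** Given $w$, choose $\lambda_0\in[10\rho,50\rho]$ so that $w$ or $-w$ has angle $\omega\lambda_0$. Put $H=h_{\lambda_0}(w)\in[10\rho,51\rho]$. Along a run, let
$$Y=\langle\theta,w\rangle,\qquad M=h_{\lambda(\theta)}(w),$$
so that $0\le Y\le M$. We prove by induction that
$$4M-3Y\le H.\tag{6}$$
This implies $Y\le H$, so the run has at most $51\rho/\zeta$ steps, as required.

Initially, and after any step from a level at most 1, the level is at most 3. Then $4M\le4(3+\rho)\le H$. So consider a step from a level $\lambda>1$ at which (6) holds. Then $M\le H$, and hence $\lambda\le\lambda_0$.

Write $z=t\nu^\perp-s\nu$ and $w=\nu\cos\alpha+\nu^\perp\sin\alpha$. By the choice of $A$, we have $s\ge-\zeta/20$. Let $q=q(\phi-\omega\lambda)$, where $\phi$ is the angle of $\nu$. The radius of curvature of $C_\lambda$ at $\theta$ is $\lambda+B/q$. Primes on $M$ and $Y$ denote values after the step.

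Along the boundary, the logarithm of $q$ changes at rate at most $1/B$ per unit length. So the curvature is at most $2q/B$ within arc length 1 of $\theta$. Let $\theta_t$ be the boundary point at signed arc length $t$, with normal $\nu_t$. Then $\theta+z$ is within $3q|t|/B$ of $\theta_t-s\nu_t$, whose distance from $C'_\lambda$ is $\lambda-s$.

Put $e=3q|t|/B-s$. The two rate bounds give $M'-M\le\max(11e/9,\,9e/11)$. Therefore
$$M'-M\le4q|t|/B-s_+/2+\zeta/10.\tag{7}$$

*Case 1: $|\sin\alpha|\ge8q/B$.* Since $Y'-Y=t\sin\alpha-s\cos\alpha\ge\zeta$, we have
$$8q|t|/B\le|t\sin\alpha|\le Y'-Y+s_++\zeta/20.$$
With (7), this gives $M'-M\le\frac34(Y'-Y)$. So (6) is preserved.

*Case 2: $|\sin\alpha|<8q/B$.* For some sign $\epsilon$, the angle between $\nu$ and $\epsilon w$ is at most $13q/B$. Between these directions, the function $q(\cdot-\omega\lambda)$ is at least $q/2$. Integrating the radius of curvature gives
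$$G:=h_\lambda(\epsilon w)-\epsilon Y\le\tfrac12(\lambda+2B/q)(13q/B)^2\le85(\lambda q+2B)q/B^2.$$
The right side is less than $\lambda$, whereas $\epsilon=-1$ would give $G\ge\lambda$. Thus $\epsilon=1$. Using $\lambda\le50\rho$ and $q\le2$, we get $M-Y=G\le10^4\rho q/B^2$.

Put $U=H-M+\zeta$. Comparing $q$ with its value in the direction $w$,
$$q\le2\big(\omega(\lambda_0-\lambda)+\zeta^2\big)\le\frac{2(H-M)}{9\rho}+2\zeta^2.$$
The inequality $\ln(1+x^2)\le x$ for $x\ge0$ gives $\rho\zeta^2\le2B\zeta$, so $\rho q\le4BU$. It follows that $G\le U/10$ and, by (7), that $M'-M\le U/8$. Hence
$$4M'-3Y'\le M+3G+4(M'-M)-3\zeta\le M+U-3\zeta\le H.\qquad∎$$

*Proof of Theorem 4(b).* Suppose that every run has fewer than $N$ steps. Let $\nu=\nabla\Phi/|\nabla\Phi|$ where this is defined, and put $A_w=\{\theta:|\nu(\theta)-w|\le12\zeta\}$.

From any $\theta\notin A_w$, and for a suitable orientation of $w^\perp$, every move $aw+bw^\perp$ with $a\in[\zeta,2\zeta]$ and $b\in[1/4,1/2]$ is allowed. Indeed, if $\langle\nu,w\rangle>0$, then $|\langle\nu,w^\perp\rangle|>8\zeta$.

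If $0\notin A_w$, use such moves to stay outside $A_w$ for as long as possible. This must fail within $N$ steps. So $A_w$ contains a $\zeta\times\frac14$ rectangle $P_w$ on which $|\theta|\le N$ and $\langle\theta,w\rangle\le2\zeta N$. On $P_w$ we also have $\langle\theta,\nu(\theta)\rangle\le H:=14\zeta N$.

Let $\theta_0$ minimize $\Phi$ on the annulus $3H\le|\theta|\le3H+N$. Take $w$ within $30^\circ$ of $\theta_0$, and $\theta\in P_w$. For small $\zeta$, the vector $\nu(\theta)$ is within $60^\circ$ of $\theta_0$. Thus $\langle\theta_0-\theta,\nu(\theta)\rangle>0$, so $\Phi(\theta)<\Phi(\theta_0)$, which forces $|\theta|<3H$.

We can choose $\Omega(1/\zeta)$ such directions $w$ whose sets $A_w$ are disjoint and avoid the origin. Their rectangles have total area $\Omega(1)$ and lie in a disc of radius $3H$. Hence $H=\Omega(1)$ and $N=\Omega(1/\zeta)$.

Now suppose that $\Phi$ is a squared norm. Then each $A_w$ is a cone, and $\theta_0/|\theta_0|$ minimizes $\Phi$ on the unit circle. For $\theta\in P_w$, we have $\Phi(|\theta|\theta_0/|\theta_0|)\le\Phi(\theta)$. Convexity gives $\langle\theta,\nu(\theta)\rangle\ge|\theta|/2$, and so $\langle\theta,w\rangle\ge|\theta|/4$.

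The angle that a long side of $P_w$ subtends at the origin is the integral of $\langle\theta,w\rangle/|\theta|^2$ along that side. It is therefore at least $1/(48H)$. The cones are disjoint, so $H=\Omega(1/\zeta)$ and $N=\Omega(1/\zeta^2)$. ∎
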